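# Permutation Sampling Might As Well Be Sum Pooling: A Sharp Simulation Theorem for Independent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a recurrent network trained on randomly permuted inputs ($\pi$-SGD) can gain over sum pooling when the input elements are independent and identically distributed. For every recurrent network with $S$ bits of state that reads $n$ elements from an alphabet of size $N$, we construct a DeepSets model that pools only $\mathrm{poly}(S,\log nN,1/\delta)$ bits. Its squared loss is at most twice the $\pi$-SGD loss of the network, plus $\delta$. The factor two is optimal, and independence cannot be dropped. In contrast, canonical orderings, bidirectional networks and the exact Janossy objective can each require exponentially less memory than both sum pooling and $\pi$-SGD. In streaming terms, one-pass algorithms for permutation-invariant functions of i.i.d. insertion-only streams can be replaced by linear sketches.

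## 1 Introduction

A neural network that acts on a multiset must compress it into a summary whose meaning does not depend on the order of the elements. The simplest summary is a sum. Given a sequence $\boldsymbol h=(h_1,\dots,h_n)$, DeepSets (Zaheer et al., 2017) outputs
$$\rho\Big(\sum_{i=1}^n\phi(h_i)\Big).$$
Janossy pooling (Murphy et al., 2019) instead averages a permutation-sensitive function $\vec f$, such as a recurrent network, over all orderings:
$$\bar{\bar f}(\boldsymbol h)=\frac1{n!}\sum_{\pi}\vec f(\boldsymbol h_\pi).$$
Since this average is expensive, Murphy et al. train $\vec f$ on one random ordering at a time. Their procedure, $\pi$-SGD, minimizes an upper bound $\bar{\bar J}$ on the loss $\bar{\bar L}$ of $\bar{\bar f}$. It performed best on their arithmetic tasks, whose inputs are i.i.d. They left open which problems suit $\pi$-SGD, how $\bar{\bar J}$ relates to $\bar{\bar L}$, and how random orderings compare with canonical ones.

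A recurrent network appears to have two advantages over a sum. It can use earlier elements to decide what to keep from later ones, and its updates need not commute or be invertible. We show that on i.i.d. inputs, up to polynomial changes in memory, these advantages together are worth exactly a factor of two in $\bar{\bar J}$.

**Contributions.** (a) We show that the Janossy pooling of any bounded-memory recurrent network is within squared distance $\bar{\bar J}-\bar{\bar L}+\delta$ of a DeepSets model with polynomially related memory. The network, the target and the law of the elements are arbitrary. (b) We show that the constants are optimal, and we separate $\pi$-SGD exponentially from exact Janossy pooling and from canonical orderings. (c) As a tool, we prove a finite de Finetti theorem for Janossy-pooled recurrent networks.

## 2 From Janossy Pooling to Sum Pooling

Let $\mathbb H$ be an alphabet of size $N\ge2$, let $n\ge2$, and let $h_1,\dots,h_n$ be i.i.d. with law $\mu$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. Logarithms are natural unless a base is shown, and $C$ denotes absolute constants that may change between uses.

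*Definition 2.1 (Recurrent function).* A function $\vec f$ on $\mathbb H^n$ is *$S$-bit recurrent*, $S\ge1$, if $\vec f(\boldsymbol h)=o(a_n)$, where $a_0$ is fixed and the states $a_i=\tau_i(a_{i-1},h_i)$ lie in a set of size $2^S$. The maps $\tau_i$ are arbitrary, and $o$ is any map into the unit ball of a Euclidean space. ◊

*Definition 2.2 (Sum).* A *$B$-bit sum* is a statistic $Z=\sum_i\phi(h_i)$ with $\phi:\mathbb H\to\{0,\dots,q\}^m$ and $m\log_2(nq+1)\le B$. ◊

Definition 2.1 covers finite-precision LSTMs and GRUs with bounded outputs, with any upper layers absorbed into $o$. Let $y$ be a square-integrable label such that permuting $\boldsymbol h$ preserves the law of $(\boldsymbol h,y)$. For squared loss, the two population objectives are
$$\bar{\bar L}=\|y-\bar{\bar f}\|^2,\qquad \bar{\bar J}=\|y-\vec f\|^2=\bar{\bar L}+\|\vec f-\bar{\bar f}\|^2 .$$

**Theorem 2.1.** *For every $\mu$, every $S$-bit recurrent $\vec f$ and every $\delta\in(0,1/2)$, there are a sum $Z$ of at most $\big((S+\log nN)/\delta\big)^C$ bits and a function $\rho$ such that*
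$$\|\bar{\bar f}-\rho(Z)\|^2\le\|\vec f-\bar{\bar f}\|^2+\delta .$$

**Corollary 2.1.** *For every label $y$ as above,*
$$\|y-\rho(Z)\|^2\le\Big(\sqrt{\bar{\bar L}}+\sqrt{\bar{\bar J}-\bar{\bar L}+\delta}\Big)^2\le2\bar{\bar J}+2\delta .$$
*If an $S$-bit recurrent classifier errs with probability $\epsilon$, then a classifier based on a sum of the above size errs with probability at most $4\epsilon+2\delta$.*

*Proof.* The first claim is the triangle inequality. For the second, use one-hot vectors, so that $\bar{\bar J}=2\epsilon$, and put $p=E[y\mid Z]$. Predicting the largest coordinate of $p$ has error $E[1-\max_a p_a]\le E[1-|p|^2]=\|y-p\|^2\le\|y-\rho(Z)\|^2$. ∎

Conversely, a function from a $B$-bit sum to the unit ball is $B$-bit recurrent and has $\bar{\bar J}=\bar{\bar L}$. Thus *a family of tasks on i.i.d. inputs admits vanishing $\pi$-SGD loss with $\mathrm{polylog}(nN)$ memory if and only if it admits vanishing DeepSets loss with $\mathrm{polylog}(nN)$ pooled bits.*

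**Remark 2.1 (Scope).** The maps $\phi$ and $\rho$ depend on $\mu$ and $n$. Variable-size inputs are handled one length at a time, as the definition of Janossy pooling permits. The theorem bounds memory, and says nothing about the cost of evaluating or learning $\phi$ and $\rho$. The exponent $C$ is large and has not been optimized.

We prove the theorem from four propositions, whose proofs are in Appendix A. From now on write $f=\vec f$, $F=\bar{\bar f}$ and $s=S+\log nN$. We write "poly" for a quantity bounded by $(s/\delta)^C$. Let $X$ be the multiset of entries of $\boldsymbol h$, so that $F=E[f\mid X]$. We discard symbols of probability zero.

We use a standard *sparse recovery* device. Embed $\mathbb H$ in a prime field of size between $\max(n,N)+1$ and $2\max(n,N)$. For $R\subseteq\mathbb H$ and $t\le n$, take the power sums of degrees $0,\dots,t$ of the entries lying in $R$. These reveal the number of such entries. If it is at most $t$, Newton's identities recover their multiset.

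Taking $R=\mathbb H$ proves the theorem when $n\le\mathrm{poly}$. We therefore assume that $n$ exceeds a sufficiently large fixed power of $s/\delta$.

Fix $M=2\lceil C_0s^4\delta^{-8}\rceil$, with $C_0$ a large absolute constant. Cut $\boldsymbol h$ into consecutive blocks $Y_1,\dots,Y_M$ whose lengths differ by at most one, with $\lfloor n/2\rfloor$ entries in the first $M/2$ blocks.

### 2.1 Non-adaptivity through Reversal

Let $f'=f(Y_M,\dots,Y_1)$. The runs $f$ and $f'$ enter each block in independent states. Consequently, almost everything that both extract from a block is contained in a message chosen in advance.

**Proposition 2.1.** *There are messages $c_j(Y_j)$, each of $K\le\mathrm{poly}$ bits, such that $\mathsf C=E[\,\cdot\mid c_1,\dots,c_M]$ satisfies $|\langle f-\mathsf Cf,\ f'-\mathsf Cf'\rangle|\le\delta$.*

### 2.2 Additivity through a Finite de Finetti Theorem

The messages $c_j$ are arbitrary functions. To replace them by sums, we need a structural description of $F$.

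A *character* on $\mathbb H^r$ is a function $\chi_g=\prod_{i\le r}g(h_i)$, where $g$ is complex-valued and $|g|\equiv1$. For $p\in L^2(\mu^r)$, let $p=\sum_{T\subseteq[r]}p_T$ be its orthogonal Hoeffding decomposition: $p_T$ depends only on the coordinates in $T$ and has mean zero in each of them. The *total influence* of $p$ is $\operatorname{Inf}(p)=\sum_T|T|\,\|p_T\|^2$.

**Proposition 2.2.** *For $r\le\lceil n/2\rceil$ there is a random pair consisting of a character $\chi$ and a permutation-invariant function $p:\mathbb H^r\to\mathbb C$, with $E\operatorname{Inf}(p)\le Cs$, such that every linear operator $\Pi$ on $L^2(\mu^r)$ satisfies*
$$\|(\Pi\otimes I)F\|^2=E\|\Pi(\chi p)\|^2 .$$
*In particular, $E\|p\|^2\le1$.*

Seen from half of its inputs, $F$ is therefore a mixture of characters times functions of low average arity. For such functions, the messages add almost nothing to suitably chosen sums.

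**Proposition 2.3.** *There are statistics $Z_j(Y_j)$ such that the projections*
$$\mathsf A=E[\,\cdot\mid (Z_j)_{j\le M}],\qquad \mathsf B=E[\,\cdot\mid(Z_j,c_j)_{j\le M}]$$
*satisfy $\|(\mathsf B-\mathsf A)F\|\le\delta$. Moreover, there are a finite abelian group $G$ with $\log|G|\le\mathrm{poly}$ and a map $\varphi:\mathbb H\to G$ such that, with probability at least $1-\delta^2$, all the $Z_j$ can be recovered from the block sums $W_j=\sum_{x\in Y_j}\varphi(x)$.*

### 2.3 Invariance through Merging

The block sums still depend on the ordering. However, their law under a random reordering is nearly determined by a single sum.

**Proposition 2.4.** *Let $G$ be a finite abelian group with $\log|G|\le\mathrm{poly}$, and let $W=(W_1,\dots,W_M)$ be the block sums of any $\varphi:\mathbb H\to G$. There are a sum $Z$ of poly bits and complex measures $\kappa_Z$ on $G^M$, depending only on $Z$, with*
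$$E\,\|\mathrm{Law}(W\mid X)-\kappa_Z\|_1\le C\delta^2 .$$

*Proof of Theorem 2.1.* Put $f^\pm=(f\pm f')/2$. Since $\mathsf B$ conditions on more than $\mathsf C$, Proposition 2.1 gives
$$\|(I-\mathsf B)f^+\|^2\le\|(I-\mathsf C)f^+\|^2\le\|(I-\mathsf C)f^-\|^2+\delta\le\|f^-\|^2+\delta .$$
Proposition 2.3 gives $\|(\mathsf B-\mathsf A)f^+\|\le\|f^+-F\|+\delta$. By orthogonality and the parallelogram law,
$$\|f^+-\mathsf Af^+\|^2\le\|f^-\|^2+\|f^+-F\|^2+C\delta=\|f-F\|^2+C\delta .$$
Conditioning on $X$ is a contraction and sends $f^+$ to $F$. Hence
$$\|F-E[\mathsf Af^+\mid X]\|^2\le\|f-F\|^2+C\delta .$$
With probability at least $1-\delta^2$, the function $\mathsf Af^+$ equals a function $\Phi(W)$ with values in the unit ball. Let $\rho(Z)$ be the nearest point of that ball to $\operatorname{Re}\int\Phi\,d\kappa_Z$. Proposition 2.4 and boundedness give $\|E[\mathsf Af^+\mid X]-\rho(Z)\|\le C\delta$. Rescaling $\delta$ finishes the proof. ∎

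## 3 A Lookup Task

One task shows that Theorem 2.1 is sharp and separates the tractability strategies. It is a version of the index problem, which Chakrabarti et al. (2008) studied under random partitions of the input.

Fix an integer $t\ge1$ and a set of $tn$ keys. A *query* consists of a key, and a *record* consists of a key and a sign. Each element is a uniform query with probability $1/n$ and a uniform record otherwise.

If there is exactly one query, let $f$ be the sign of the first record that follows the query and has the same key. If there is no such record, or the number of queries is not one, let $f=0$. This function is $O(\log n)$-bit recurrent. When $k$ records match the query, each is selected with probability $1/(k+1)$ under a random ordering. We take the label to be
$$y=F=\mathbf 1\{\text{exactly one query}\}\cdot\frac{\text{sum of the matching signs}}{k+1}.$$

**Theorem 3.1.**

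*(a) Neither the coefficient $1$ of $\|\vec f-\bar{\bar f}\|^2$ in Theorem 2.1 nor the coefficient $2$ of $\bar{\bar J}$ in Corollary 2.1 can be lowered, even if $Z$ may have $o(n)$ bits.*

*(b) For $t=1$, memory $O(\log n)$ gives zero loss with exact Janossy pooling, with a canonical ordering, or with a bidirectional network. Yet for some constant $c>0$ and all large $n$, every $n^c$-bit recurrent function has $\bar{\bar J}\ge c$.*

*(c) For some mixture of i.i.d. laws on $O(n)$ symbols, there is a task on which an $O(\log n)$-bit recurrent function has $\bar{\bar J}=O(1/n)$, while every function of an $o(n)$-bit sum has loss bounded away from zero.*

*Proof.* We first show that every $B$-bit sum satisfies
$$\|y-\rho(Z)\|^2\ge\|y\|^2-2B/(tn).\tag{1}$$
Condition on the positions of the queries and the keys of the records. Let $m_j$ be the conditional mean of the sign of record $j$, given also the records' total contribution to $Z$. The signs are independent, so superadditivity of mutual information and Pinsker's inequality give $\sum_jEm_j^2\le2B$.

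Now reveal the queries as well, which determines $Z$. By Cauchy–Schwarz, the squared conditional mean of $y$ is at most the sum of $m_j^2$ over matching records. The query key is uniform and independent of the records, so this sum has mean at most $2B/(tn)$. This proves (1).

(a) As $n\to\infty$,
$$\|F\|^2\to\alpha_t=e^{-1}E\frac{k}{(k+1)^2},\qquad\|f\|^2\to\beta_t=e^{-1}E\frac{k}{k+1},$$
where $k$ is Poisson with mean $1/t$. By (1), sums of $o(n)$ bits have loss at least $\alpha_t-o(1)$. On the other hand, $\|f-F\|^2\to\beta_t-\alpha_t$, and the recurrent function $f/2$ has $\bar{\bar J}=\|f\|^2/4\to\beta_t/4$. Both claims follow because $\beta_t/\alpha_t\to2$ as $t\to\infty$.

(b) The function $f$ has $\bar{\bar L}=0$. If queries are sorted first, one pass counts the matching records and adds their signs. A bidirectional network does the same on each side of the query. For the lower bound, apply Corollary 2.1 with $\delta=n^{-c}$. For small $c$ the resulting sum has $o(n)$ bits, so (1) gives $\bar{\bar J}\ge\alpha_1/2-o(1)$.

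(c) Take $t=1$ and draw one key uniformly. Given this key, let each element be the corresponding query with probability $1/2$ and a uniform record otherwise. Define $y$ by the same ratio whenever a query is present, and as zero otherwise. Then $\|y\|^2$ is bounded away from zero, and the proof of (1) applies. One pass computes $y$ unless a matching record precedes the first query, which has probability $O(1/n)$. ∎

## 4 Related Work

**Pooling Approaches.** Wagstaff et al. (2022) and Syed et al. (2026) bound the latent dimension needed for universality. Bhattacharyya (2026) compiles networks for invariant functions into stacked DeepSets, with overhead nearly linear in the input size. Our pooled summary is instead polylogarithmic in $n$ whenever the recurrent state is. Cohen-Karlik et al. (2020) use parity to show that recurrent networks can need fewer neurons than DeepSets. That gap lies in $\rho$, so it is consistent with Theorem 2.1.

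**Streaming and Sketching Approaches.** Feldman et al. (2010) convert deterministic streaming algorithms for total symmetric functions into mergeable summaries. Their merge operation is not addition, and their algorithms must be correct on every input.

Reductions to linear sketches are known for turnstile streams, where the algorithm must handle deletions (Li et al., 2014; Jiang et al., 2026), and for long streams of modular updates (Hosseini et al., 2019). Kallaugher and Price (2020) show that such reductions can fail for restricted streams. The closest distributional result is that of Kannan et al. (2018), for functions on $\mathbb F_2^N$ and random streams whose sum is uniform. Theorem 2.1 assumes no deletions, group structure, uniformity or minimum length.

**de Finetti Theorems and Other Tools.** Proposition 2.2 resembles Renner's (2007) decomposition into almost-product states, with memory taking the place of local dimension. Jeronimo et al. (2026) give a dimension-free de Finetti theorem for two-particle marginals in Hilbert–Schmidt norm. Product functions multiplied by low-degree functions also appear in the inverse theorems of Bhangale et al. (2024).

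Our proof of Proposition 2.2 is a stability argument for holomorphic hypercontractivity (Janson, 1983; Carlen, 1991), in the spirit of Eldan et al. (2020). Proposition 2.1 uses the conditioning argument of Raghavendra and Tan (2012). The greedy step in Lemma A.1 is related to the entropic proof of Chang's lemma (Impagliazzo et al., 2014). The removal step in Section A.4 borrows a subset-product argument from Cayley graph sparsification (Hsieh et al., 2025).

## 5 Conclusions

On i.i.d. inputs, $\pi$-SGD and sum pooling have the same representational power up to polynomial changes in memory and a factor of two in loss. Replacing $\bar{\bar L}$ by $\bar{\bar J}$ therefore has a real cost: the gap between them bounds, up to $\delta$, the squared distance from the Janossy average to a small DeepSets model. A larger advantage for $\pi$-SGD must come from dependence among the elements, from serving many input laws with one model, or from computation and optimization. The best exponent in Theorem 2.1, and conditions under which $\rho$ can be evaluated efficiently, remain open.

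## A Proofs of Results

Notation introduced within a subsection is local to it. We use four classical inequalities.

- *Pinsker:* $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$.
- *Gibbs:* $E_P\xi\le\mathrm{KL}(P\|Q)+\log E_Qe^\xi$.
- *Log-Sobolev* (Gross, 1975): let $\gamma$ be the measure $\pi^{-N}e^{-|z|^2}dz$ on $\mathbb C^N$. A smooth positive probability density $w$ with respect to $\gamma$ satisfies $E_\gamma[w\log w]\le E_\gamma[|\partial w|^2/w]$, where $\partial=(\partial/\partial z_x)_x$.
- *Bernstein:* a finite sum $\Xi(t)=\sum_kc_ke^{i\lambda_kt}$ with $\lambda_k\in[-\lambda,\lambda]$ satisfies $\sup_{\mathbb R}|\Xi'|\le\lambda\sup_{\mathbb R}|\Xi|$.

### A.1 Proof of Proposition 2.1

Fix $j$. The run $f$ enters block $j$ in a state $a$ and leaves it in a state $\alpha(a,Y_j)$. The run $f'$ enters in a state $b$ and leaves in $\beta(b,Y_j)$. The variables $a,b,Y_j$ are independent.

Let $k=\lceil2SM^2/\delta^2\rceil$, and let $a^1,\dots,a^k$ be independent copies of $a$. In the following, mutual information is computed over $Y_j$ with the states fixed. The chain rule gives
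$$\sum_{i=1}^kE\,I\big(\alpha(a^i,Y_j);\beta(b,Y_j)\ \big|\ (\alpha(a^l,Y_j))_{l<i}\big)\le S .$$
We can therefore fix $i$ and $a^1,\dots,a^{i-1}$ so that $c_j=(\alpha(a^l,Y_j))_{l<i}$ satisfies
$$E_{a,b}\,I\big(\alpha(a,Y_j);\beta(b,Y_j)\mid c_j\big)\le S/k .$$
This message has at most $K=kS$ bits.

Independently for each $j$, let $Y_j'$ be a conditionally independent copy of $Y_j$ given $c_j$. Let $H_j$ be the expected inner product of $f$ and $f'$ when $f'$ reads $Y_l'$ in place of $Y_l$ for all $l\le j$. Then $H_0=\langle f,f'\rangle$ and $H_M=\langle\mathsf Cf,\mathsf Cf'\rangle$.

To compare $H_{j-1}$ with $H_j$, condition on all pairs $(Y_l,Y'_l)$ with $l\ne j$. In both experiments the states entering block $j$ are $a$ and $b$. The inner product is then a fixed function, bounded by one, of the two states leaving the block. Pinsker's inequality gives $|H_j-H_{j-1}|\le\sqrt{2S/k}\le\delta/M$. Summing over $j$ finishes the proof. ∎

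### A.2 Proof of Proposition 2.2

It suffices to treat scalar $f$ with $\nu=\|F\|>0$ and to prove $E\operatorname{Inf}(p)\le C\nu^2s'$, where $s'=s+\log(1/\nu)$. Indeed, the outputs of a general $f$ span a space of dimension $k\le2^S$. Choose one of $k$ orthonormal coordinates uniformly and multiply its function $p$ by $\sqrt k$, taking $p=0$ if that coordinate of $F$ vanishes. The coordinate norms satisfy $\sum_a\nu_a^2\le1$, and hence $\sum_a\nu_a^2\log(1/\nu_a)\le Cs$.

**Step 1: A polynomial with small $L^1$ norm.** We work with entire functions in $L^2(\gamma)$, where distinct monomials are orthogonal. For $u:\mathbb H^k\to\mathbb C$, define
$$\hat u(z)=\frac1{\sqrt{k!}}\sum_{x\in\mathbb H^k}u(x)\prod_{i=1}^k\sqrt{\mu(x_i)}\,z_{x_i}.$$
This depends only on the symmetrization of $u$. On symmetric functions, it is an isometry onto the homogeneous polynomials of degree $k$. For an entire function $\Theta$, put $[\Theta]=E_\gamma|\Theta(\sqrt2z)|$.

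Splitting according to the state after $k=\lfloor n/2\rfloor$ steps gives $f=\sum_au_a\otimes v_a$, with $2^S$ terms and $|u_a|,|v_a|\le1$. Thus $\hat F=\binom nk^{-1/2}\sum_a\hat u_a\hat v_a$. By homogeneity and Cauchy–Schwarz,
$$[\hat F]\le2^{n/2}\tbinom nk^{-1/2}2^S\le\sqrt{n+1}\,2^S .$$
So $P=\hat F/\nu$ has unit norm and $\log[P]\le Cs'$.

**Step 2: Two halves with small mutual information.** Let $(U,V)$ have density $|P((u+v)/\sqrt2)|^2$ with respect to $\gamma\otimes\gamma$. Let $w>0$ be their common marginal density. Put
$$e_1=E\log|P((U+V)/\sqrt2)|^2,\qquad e_2=E\log w(U),$$
so that $I(U;V)=e_1-2e_2$.

The vector $(U-V)/\sqrt2$ has law $\gamma$ and is independent of $(U+V)/\sqrt2$, and their sum is $\sqrt2U$. Since $\log|P|$ is subharmonic on complex lines, $E\log|P(\sqrt2U)|\ge e_1/2$. The Gibbs inequality bounds the same expectation by $e_2+\log[P]$. Therefore
$$I(U;V)\le2\log[P]\le Cs'.\tag{2}$$
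The first inequality holds for any polynomial of unit norm. Since mutual information is nonnegative, it also recovers the hypercontractive inequality $\|\Theta\|\le[\Theta]$ for polynomials.

Define the unit vectors $\Psi_u(v)=P((u+v)/\sqrt2)/\sqrt{w(u)}$. With $u,z$ drawn independently from $\gamma$, Minkowski's inequality and hypercontractivity give
$$\big(E[\Psi_U]^2\big)^{1/2}\le E_z\big(E_u|P(u/\sqrt2+z)|^2\big)^{1/2}\le E_zE_u|P(u+z)|=[P].\tag{3}$$

**Step 3: Low degree after centering.** For $\alpha\in\mathbb C^N$, write $\alpha\cdot z=\sum_x\alpha_xz_x$ and define
$$(D_\alpha\Theta)(z)=\Theta(z+\bar\alpha)e^{-\alpha\cdot z-|\alpha|^2/2},\qquad \mathcal N_\alpha(\Theta)=E_\gamma|\partial\Theta-\alpha\Theta|^2 .$$
The operator $D_\alpha$ translates $|\Theta(z)|e^{-|z|^2/2}$. It is therefore unitary and preserves $[\,\cdot\,]$, and its inverse is $D_{-\alpha}$. Also $\mathcal N_\alpha(\Theta)=\mathcal N_0(D_\alpha\Theta)$ and $\mathcal N_0(\Theta)=\sum_jj\|\Theta_j\|^2$, where $\Theta_j$ is the homogeneous part of degree $j$.

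Let $m(u)=E_\gamma[\overline{\Psi_u}\,\partial\Psi_u]$. Expanding the square gives
$$\mathcal N_\alpha(\Psi_u)=\mathcal N_{m(u)}(\Psi_u)+|\alpha-m(u)|^2.\tag{4}$$
Gaussian integration by parts gives $E[V\mid U]=\overline{m(U)}$. Differentiating $w$ gives $\partial w=wm$, so the log-Sobolev inequality yields $e_2\le E|m(U)|^2$.

Put $\Theta=D_{m(U)}\Psi_U$ and $\mathrm{Ent}(\Theta)=E_\gamma[|\Theta|^2\log|\Theta|^2]$. Given $U$, the function $|\Theta|^2$ is the density of $V-\overline{m(U)}$. Hence
$$E\,\mathrm{Ent}(\Theta)=e_1-e_2-E|m(U)|^2\le I(U;V).\tag{5}$$

Extracting homogeneous parts by averaging over $z\mapsto e^{it}z$ shows that $E_\gamma|\Theta_j|\le2^{-j/2}[\Theta]$. So the tail $\Theta_{>k}=\sum_{j>k}\Theta_j$ has $L^1$ norm at most $3\cdot2^{-k/2}[\Theta]$. Split the integral $\|\Theta_{>k}\|^2=\langle\Theta,\Theta_{>k}\rangle$ according to whether $|\Theta|\le2^{k/4}$, and apply $ab\le(a^2+b^2)/2$ where this fails. We obtain
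$$\|\Theta_{>k}\|^2\le6\cdot2^{-k/4}[\Theta]+E_\gamma\big[|\Theta|^2\mathbf 1\{|\Theta|>2^{k/4}\}\big].$$
The left side is also at most one. Summing over $k\ge0$ gives $\mathcal N_0(\Theta)\le C(1+\log[\Theta]+\mathrm{Ent}(\Theta))$. By (2), (3) and (5),
$$E\,\mathcal N_{m(U)}(\Psi_U)\le Cs'.\tag{6}$$
The left side of (6) equals $E|\zeta-m(U)|^2$, where $\zeta=2^{-1/2}(\partial P/P)((U+V)/\sqrt2)$. Since $\zeta$ is symmetric in $U$ and $V$,
$$E|m(U)-m(V)|^2\le Cs'.\tag{7}$$

**Step 4: The center is close to a character.** Let $\lambda_x=\sqrt{n\mu(x)/2}$ and $\Delta(\alpha)=\sum_x(|\alpha_x|-\lambda_x)^2$. We show that $E\Delta(m(U))\le Cs'$.

Let $T_0\Theta(z)=\Theta(z/2)$ and $T_\alpha=D_{-\alpha}T_0D_\alpha$. Explicitly,
$$(T_\alpha\Theta)(z)=\Theta\big((z+\bar\alpha)/2\big)\,e^{\alpha\cdot z/2-|\alpha|^2/2}.$$
In the monomial basis, the entries of $T_\alpha$ are therefore bounded in modulus by those of $T_{\alpha^+}$, where $\alpha^+_x=|\alpha_x|$.

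Let $\mathcal E(z)=e^{\lambda\cdot z-n/4}$, which is a unit vector. Because $|F|\le1$, the coefficients of $P((u+v)/\sqrt2)$ are bounded in modulus by those of $\Lambda\mathcal E(u)\mathcal E(v)$, where
$$\Lambda^2=\nu^{-2}e^nn!/n^n\le e\sqrt n/\nu^2.$$
So for every fixed $\alpha$,
$$E\langle\Psi_U,T_\alpha\Psi_U\rangle\le\Lambda^2\langle\mathcal E,T_{\alpha^+}\mathcal E\rangle=\Lambda^2e^{-\Delta(\alpha)/2}.$$
Apply the Gibbs inequality to the law of $(U,V)$ and the product of its marginals:
$$E\Big[\tfrac12\Delta(m(V))+\log\langle\Psi_U,T_{m(V)}\Psi_U\rangle\Big]\le I(U;V)+2\log\Lambda\le Cs'.$$
By Jensen's inequality, $\langle\Psi_u,T_\alpha\Psi_u\rangle\ge2^{-\mathcal N_\alpha(\Psi_u)}$. By (4), (6) and (7), $E\mathcal N_{m(V)}(\Psi_U)\le Cs'$. Thus $E\Delta(m(U))=E\Delta(m(V))\le Cs'$.

Let $g(x)=m_x(U)/|m_x(U)|$, with $g(x)=1$ if the denominator vanishes, and put $\beta_x=\lambda_xg(x)$. Then (4) and (6) give
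$$E\,\mathcal N_\beta(\Psi_U)\le Cs'.\tag{8}$$

**Step 5: Back to sequences.** Let $b_k=2^{-n}\binom nk$. Write the degree-$k$ part of $\Psi_U$ as $\nu^{-1}\sqrt{b_k}\,\hat\psi_k$, with $\psi_k$ symmetric.

By the binomial theorem, the part of $\hat F((u+v)/\sqrt2)$ of degree $k$ in $v$ is $\sqrt{b_k}$ times the transform of $F$ taken separately in $k$ coordinates (variable $v$) and the other $n-k$ (variable $u$). Integrating over $u$ gives
$$E\,\psi_k(x)\overline{\psi_k(x')}=E_{z\sim\mu^{n-k}}F(x,z)F(x',z).\tag{9}$$

The squared norm of the component of $\partial\Psi_U$ orthogonal to $\beta$ is at most $\mathcal N_\beta(\Psi_U)$, and it is additive over degrees. Also $\partial_x\hat\psi_k=\sqrt{k\mu(x)}\,\widehat{\psi_k(x,\cdot)}$. So for $\hat\psi_k$, this squared norm is $k$ times the squared norm of the part of $\psi_k$ orthogonal to $g$ in the first coordinate. That quantity is $\operatorname{Inf}(\psi_k/\chi_g)$. Thus (8) gives
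$$\sum_kb_k\,E\operatorname{Inf}(\psi_k/\chi_g)\le C\nu^2s'.$$
Since $\sum_{k\ge\lceil n/2\rceil}b_k\ge1/2$, some $k\ge r$ satisfies $E\operatorname{Inf}(\psi_k/\chi_g)\le C\nu^2s'$. Fix the last $k-r$ arguments of $\psi_k$ at independent samples from $\mu$, and write the result as $\chi_gp$. The expected influence does not increase. Identity (9) then holds for $\chi_gp$ with $r$ in place of $k$, which implies the stated identity for every $\Pi$. ∎

### A.3 Proof of Proposition 2.3

We first treat a single block $Y=(h_1,\dots,h_\ell)$. Write $Y_R$ for the multiset of its entries in $R$, and put $L_u=\sum_iu(h_i)$.

**Lemma A.1.** *Let $c(Y)$ have at most $K\ge1$ bits, let $\eta\in(0,1/2)$, and let $\sigma:\mathbb H\to[0,\infty)$ satisfy $\ell E_\mu\sigma\le1$. Put $q=\lceil\ell\eta^{-6}\rceil$, $m=\lceil K\eta^{-6}\rceil$ and $D=K+m\log q$. There exist*

- *a map $\theta:\mathbb H\to\mathbb Z_q^m$,*
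- *a set $R$ and a symbol $x_*$ with $\ell\mu(R\setminus\{x_*\})\le D/\eta+2$, and*
- *weights $\omega_x\ge0$ with $\sum_x\omega_x\sigma(x)\le\eta$,*

*with the following property. Let $\mathsf A$ condition on $(Y_R,L_\theta)$, let $\mathsf B$ condition on $(Y_R,L_\theta,c)$, and put $\mathsf Q=\mathsf B-\mathsf A$. For every character $\chi$ and every mean-zero $u:\mathbb H\to\mathbb C$,*
$$\|\mathsf Q\chi\|\le C\eta^3,\tag{10}$$
$$\|\mathsf Q(\chi L_u)\|^2\le C\big(\eta+\|\chi-\mathsf A\chi\|\big)\|L_u\|^2+C\sum_x\omega_x|u(x)|^2.\tag{11}$$

*Proof.* Start with $R=\{\sigma>\eta/D\}$, so that $\ell\mu(R)\le D/\eta$. If $\ell\mu(R)<1$, add symbols until $\ell\mu(R)\ge1$, and let $x_*$ be the last one added. Otherwise $x_*$ is arbitrary. If now $\ell\mu(R^c)<1$, take $R=\mathbb H$ and $\omega=0$. In that case $\mathsf Q$ annihilates all symmetric functions and we are done.

We may thus assume that $k=|Y_R|$ and $\ell-k$ both have mean at least one. Being binomial, each has second moment at most twice its squared mean. Put $\mu'=\mu(\cdot\mid R^c)$.

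Build $\theta$ greedily. While some $\theta':\mathbb H\to\mathbb Z_q$ has $I(c;L_{\theta'}\mid Y_R,L_\theta)>\eta^6$, append it to $\theta$. Each step lowers the conditional entropy of $c$ by more than $\eta^6$, so there are at most $m$ steps. Afterwards, Pinsker's inequality gives $\|\mathsf Qe^{2\pi iL_{\theta'}/q}\|^2\le2\eta^6$ for every $\theta'$. Every character is uniformly within $\pi\ell/q$ of one of these functions, which proves (10).

For (11), normalize so that $\|L_u\|^2=\ell E|u|^2=1$. Write $u=u_0+u_1+u_2$, where $u_0=u\mathbf 1\{|u|\le1/\eta\}$, and $u_1,u_2$ are the remaining parts on $R$ and $R^c$. Then
$$\ell E|u_1+u_2|\le\eta.\tag{12}$$
In particular, for $a=1,2$, the off-diagonal terms of $(\sum_i|u_a(h_i)|)^2$ have total expectation at most $\eta^2$.

*The part $u_0$.* Let $L$ be the real or imaginary part of $L_{u_0}$. By (12), $|EL|\le\eta$. By independence and $|u_0|\le1/\eta$, we have $EL^4\le C\eta^{-2}$. For real $t>0$, the function $\chi e^{itL}$ is a character and $|L-(e^{itL}-1)/(it)|\le tL^2/2$. Taking $t=\eta^2$ and using (10) gives $\|\mathsf Q(\chi L_{u_0})\|\le C\eta$.

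*The part $u_1$.* Since $L_{u_1}$ is a function of $Y_R$,
$$\|\mathsf Q(\chi L_{u_1})\|^2\le E\big[|L_{u_1}|^2|\chi-\mathsf A\chi|^2\big].$$
Given $Y_R$, the other $\ell-k$ entries are i.i.d. from $\mu'$. The entries in $R$ only multiply $\chi$ by a known phase and shift $L_\theta$ by a known amount. Hence $E[|\chi-\mathsf A\chi|^2\mid Y_R]$ is a function $v(k)\in[0,1]$ of $k$ alone. Also $E[\sum_i|u_1(h_i)|^2\mid k]\le k/Ek$. The last display is therefore at most
$$E[k\,v(k)]/Ek+\eta^2\le\sqrt2\,\|\chi-\mathsf A\chi\|+\eta^2 .$$

*The part $u_2$.* Let $\mathcal F$ record $c$, $L_\theta$, and the positions and values of the entries in $R$. For each other position $i$, let $\pi_i$ be the law of $h_i$ given $\mathcal F$. Before $(c,L_\theta)$ is revealed these entries are independent, and $(c,L_\theta)$ has entropy at most $D$. Thus $E\sum_i\mathrm{KL}(\pi_i\|\mu')\le D$.

Call such a position *exposed* if $\pi_i(h_i)\ge e^2\mu'(h_i)$. The function $r\log r-r+1$ is nonnegative, and it is at least $r$ when $r\ge e^2$. So the expected number of exposed positions is at most $D$. Let $\omega_x$ be the expected number of exposed positions holding $x$. Since $\sigma\le\eta/D$ outside $R$, we have $\sum_x\omega_x\sigma(x)\le\eta$.

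Now $\|\mathsf Q(\chi L_{u_2})\|\le\|E[\sum_i|u_2(h_i)|\mid\mathcal F]\|$. By Jensen's inequality and (12), the contribution of the exposed positions has squared norm at most $\sum_x\omega_x|u(x)|^2+\eta^2$. The other positions contribute at most $e^2(\ell-k)E_{\mu'}|u_2|$, whose norm is at most $C\eta$ by (12). Adding the three parts proves (11). ∎

We now prove the proposition. Set $\eta=M^{-2}$. Consider either half of the blocks, and take $(\chi,p)$ from Proposition 2.2 for its coordinates. Write $\chi_j$ for the factor of $\chi$ on block $j$.

**Choosing the statistics.** Let $p'$ be the sum of those $p_T$ for which $T$ meets each block at most once. By symmetry, $\|p_T\|$ depends only on $|T|$. A uniform set of size $d$ meets some block twice with probability at most $\min(1,Cd^2/M)\le Cd/\sqrt M$. Hence
$$\|p-p'\|^2\le C\operatorname{Inf}(p)/\sqrt M.\tag{13}$$

With the coordinates outside block $j$ fixed, $p'=a_j+L_{u_j}$, where $a_j$ is constant and $u_j$ has mean zero. Let $E_{-j}$ average over those outside coordinates. Orthogonality and symmetry give
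$$E_{-j}|a_j|^2\le\|p\|^2,\qquad E_{-j}\|L_{u_j}\|^2\le C\operatorname{Inf}(p)/M .$$
Put $\sigma_j(x)=E\,E_{-j}|u_j(x)|^2$, where the outer mean is over $(\chi,p)$. If $\ell_j$ is the block length, then $\ell_jE_\mu\sigma_j\le Cs/M\le1$. Apply Lemma A.1 to $c_j$ and $\sigma_j$, and let $Z_j=((Y_j)_{R_j},L_{\theta_j})$. These choices do not depend on the realization of $(\chi,p)$.

Let $\Pi=\bigotimes_j\mathsf B_j-\bigotimes_j\mathsf A_j$, with $j$ ranging over this half. This is an orthogonal projection with $\Pi\preceq\sum_j\mathsf Q_j$. Put $\beta_j=\|\chi_j-\mathsf A_j\chi_j\|^2$. We bound $\|\Pi(\chi p)\|^2$ in two cases.

**Case 1: $\sum_j\beta_j\le\sqrt M$.** Here $\sum_j\sqrt{\beta_j}\le M^{3/4}$. By (10), (11) and (13),
$$\begin{aligned}\|\Pi(\chi p)\|^2&\le2\|p-p'\|^2+2\sum_j\|\mathsf Q_j(\chi p')\|^2\\&\le CM^{-1/4}\big(\|p\|^2+\operatorname{Inf}(p)\big)+C\sum_{j,x}\omega_{j,x}E_{-j}|u_j(x)|^2 .\end{aligned}$$
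The last term is nonnegative, and its unconditional mean is at most $CM\eta$.

**Case 2: $\sum_j\beta_j>\sqrt M$.** Select each block independently with probability $t=M^{-1/4}$. Let $\mathsf E$ project each selected block onto $\chi_j$ and act as the identity on the others. Then $\|(I-\mathsf E)(\chi p)\|^2$ is the sum of $\|p_T\|^2$ over sets $T$ that meet a selected block. Its mean is at most $t\operatorname{Inf}(p)$.

By (10), $\|\mathsf B_j\chi_j\|^2\le1-\beta_j+C\eta$. So the squared operator norm of $(\bigotimes_j\mathsf B_j)\mathsf E$ has mean at most
$$\prod_j(1-t\beta_j+Ct\eta)\le Ce^{-M^{1/4}}.$$
Since $\Pi\preceq\bigotimes_j\mathsf B_j$, we get $\|\Pi(\chi p)\|^2\le CM^{-1/4}(\|p\|^2+\operatorname{Inf}(p))$.

**Conclusion.** Averaging over $(\chi,p)$ gives $\|(\Pi\otimes I)F\|^2\le CsM^{-1/4}$ for each half. The full projection $\mathsf B-\mathsf A$ is dominated by the sum of the two half projections. Thus $\|(\mathsf B-\mathsf A)F\|^2\le CsM^{-1/4}\le\delta^2$.

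Let $\varphi$ concatenate, over all $j$, the map $\theta_j$, the indicator of $x_{*,j}$ modulo $n+1$, and a sparse recovery code for $\lceil M\delta^{-2}(D/\eta+2)\rceil$ entries of $R_j\setminus\{x_{*,j}\}$. Then $\log|G|\le\mathrm{poly}$. By Markov's inequality, every $Z_j$ is recovered from $W_j$ except with total probability at most $\delta^2$. ∎

### A.4 Proof of Proposition 2.4

We may assume $|G|\ge2$. Put
$$\eta=\delta^2,\quad d=\lceil\log_2|G|\rceil,\quad D=Md,\quad T=40M\big(D+\log(1/\eta)\big),\quad\epsilon=\eta/(D^3T).$$
For a group character $\psi$ of $G$, abbreviate $\psi(\varphi(x))$ to $\psi(x)$. For $R\subseteq\mathbb H$, define
$$\Gamma(R)=\Big\{\psi:\ n\sum_{x,x'\notin R}\mu(x)\mu(x')|\psi(x)-\psi(x')|^2\le T\Big\}.$$

**Step 1: Removing rare symbols.** We find $R$ with $n\mu(R)\le\mathrm{poly}$ such that the values of each $\psi\in\Gamma(R)$ on $R^c$ have diameter at most $\epsilon$.

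Start with $R=\emptyset$. If some $\psi\in\Gamma(R)$ violates the requirement, choose $x'\notin R$ with $n\sum_{x\notin R}\mu(x)|\psi(x)-\psi(x')|^2\le2T$. This is possible while $\mu(R)\le1/2$. Add to $R$ all $x$ with $|\psi(x)-\psi(x')|>\epsilon/(2d)$. This increases $n\mu(R)$ by at most $8d^2T/\epsilon^2$ and leaves $\psi$ with diameter at most $\epsilon/d$.

There are at most $d$ rounds. Otherwise, two subsets of the first $d+1$ chosen characters would have the same product. Some chosen character would then be a product of at most $d$ earlier ones or their inverses, so its diameter was already at most $\epsilon$ when it was chosen. Since $n$ is large, $\mu(R)\le1/2$ throughout.

Write $\Gamma=\Gamma(R)$ and $\mu'=\mu(\cdot\mid R^c)$. Subtracting a constant from $\varphi$ shifts $W$ by a known amount, so we may assume $\varphi(x_0)=0$ for some $x_0\notin R$.

Choose a maximal family $\psi_1,\dots,\psi_k\in\Gamma$ with distinct subset products. Then $k\le d$, and each $\psi\in\Gamma$ equals $\prod_r\psi_r^{a_r(\psi)}$ for some $a(\psi)\in\{0,\pm1\}^k$. For $x\notin R$, put $v(x)=(\arg\psi_r(x))_{r\le k}$. Then
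$$\psi(x)=e^{ia(\psi)\cdot v(x)}\ \ (\psi\in\Gamma),\qquad|v_r(x)|\le2\epsilon,\qquad\operatorname{Var}_{\mu'}v_r\le CT/n.\tag{14}$$

Let $Z$ consist of three sums:

- the total $\sum_i\varphi(h_i)$, stored as integers coordinate by coordinate;
- a sparse recovery code for $t=\lceil n\mu(R)/\eta\rceil$ entries of $R$;
- the sum of $v(h_i)$ over $h_i\notin R$, with each coordinate of $v$ rounded to precision $\eta/(2nD)$.

After scaling and shifting, this is a sum of poly bits.

**Step 2: Conditioning.** With probability at least $1-\eta$ there are at most $t$ entries in $R$. Otherwise we set $\kappa_Z=0$. Condition on the positions and values of these entries. Given $X$, the law of this placement depends only on their multiset, which $Z$ determines. It therefore suffices to construct an approximation for each placement and then average.

The remaining entries are i.i.d. from $\mu'$. Subtract the known contributions of the rare entries, and drop $W_M$, which is determined by the total and the other block sums. Now $W\in G^{M-1}$.

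Arrange the remaining positions into as many *rows* as possible, each containing one position from every block. At most $M(t+1)$ positions are left over. Let $\mathcal F$ record the multiset in each row and the leftover entries. It determines $X$, so by convexity it suffices to approximate $\mathrm{Law}(W\mid\mathcal F)$. Given $\mathcal F$, the rows are permuted uniformly and independently.

Divide the rows into two groups, each with at least $n/(5M)$ rows. For $l=1,2$, let $\nu_l$ be the conditional law of the contribution of group $l$ to $W$. Write $\hat\nu_l(\boldsymbol\psi)=\int\boldsymbol\psi\,d\nu_l$ for $\boldsymbol\psi=(\psi^1,\dots,\psi^{M-1})$.

Suppose that $\psi^j\notin\Gamma$. Pair each permutation of a row with the one obtained by exchanging its entries in blocks $j$ and $M$. The expected modulus of that row's Fourier coefficient is then at most
$$E_{x,x'\sim\mu'}\frac{|\psi^j(x)+\psi^j(x')|}2\le\sqrt{1-\frac T{4n}}\le e^{-T/(8n)}.$$
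Since the rows are independent, $r_l=\sum_{\boldsymbol\psi\notin\Gamma^{M-1}}|\hat\nu_l(\boldsymbol\psi)|$ satisfies
$$Er_l\le e^{D-T/(40M)}=\eta.\tag{15}$$
Discarding the Fourier coefficients of $\mathrm{Law}(W\mid\mathcal F)$ outside $\Gamma^{M-1}$ thus costs at most $\eta$ in expected $\ell^1$ norm.

Let $\mathcal V=(\operatorname{span}\{v(x):x\notin R\})^{M-1}$, and let $V\in\mathcal V$ collect the block sums of $v$. By (14), $\boldsymbol\psi(W)=e^{ia\cdot V}$ on $\Gamma^{M-1}$, where $a=a(\boldsymbol\psi)$ concatenates the vectors $a(\psi^j)$. The remaining Fourier coefficients are therefore
$$e^{ia\cdot m}\,b_1b_2,\qquad m=E[V\mid\mathcal F].$$
Here $b_l(\boldsymbol\psi)$ is the conditional characteristic function, at $a(\boldsymbol\psi)$, of the conditionally centered contribution of group $l$ to $V$.

**Step 3: A norm on Fourier coefficients.** Expand test functions on $G^{M-1}$ as $\Phi=\sum\hat\Phi(\boldsymbol\psi)\boldsymbol\psi$. For $q:\Gamma^{M-1}\to\mathbb C$, put
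$$\Xi_{q,\Phi}(u)=\sum_{\boldsymbol\psi\in\Gamma^{M-1}}\hat\Phi(\boldsymbol\psi)q(\boldsymbol\psi)e^{ia(\boldsymbol\psi)\cdot u},\qquad\|q\|_*=\sup_{|\Phi|\le1}\ \sup_{u\in\mathcal V}|\Xi_{q,\Phi}(u)|.$$
This norm bounds the $\ell^1$ norm of the measure whose coefficients are $q$ on $\Gamma^{M-1}$ and zero elsewhere. Multiplication by $e^{ia\cdot u}$, $u\in\mathcal V$, preserves it, so multiplication by $b_l$ does not increase it. Bernstein's inequality gives, for directions $u_1,\dots,u_j\in\mathcal V$,
$$\sup_{\mathcal V}|\partial_{u_1}\cdots\partial_{u_j}\Xi_{q,\Phi}|\le\|q\|_*\prod_i\|u_i\|_1.\tag{16}$$

Take $q=\hat\nu_l$. If each block of $u$ is an integer combination of the $v(x)$, then multiplication by $e^{ia\cdot u}$ is translation by a group element. At such points, $|\Xi_{q,\Phi}(u)|\le1+r_l$. Rounding in a basis chosen among the $v(x)$ shows that every $u\in\mathcal V$ is within $\ell^1$ distance $2Mk^2\epsilon\le1/2$ of such a point. By (16), $\|q\|_*\le1+r_l+\|q\|_*/2$. Hence
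$$\|b_l\|_*=\|\hat\nu_l\|_*\le2(1+r_l).\tag{17}$$

**Step 4: Removing the dependence on $\mathcal F$.** Let $\xi$ denote the conditionally centered contribution of one row to $V$. By (14), $|\xi|\le4\epsilon\sqrt D$ and $\sum_{\text{rows}}E|\xi|^2\le CDT$. Let $\Sigma_l$ be the conditional covariance of the contribution of group $l$. Mark with primes the corresponding objects for an independent copy of all the rows.

We use Lindeberg's replacement argument. Replace the vectors $\xi$ one at a time by centered Gaussians with the same conditional covariances, and then interpolate between the covariances $\Sigma_l$ and $\Sigma_l'$. All these vectors lie in $\mathcal V$. Taylor's theorem and (16) give, for every $q$,
$$\|q(b_l-b_l')\|_*\le CD^{3/2}\|q\|_*\Big(\sum E[|\xi|^3\mid\mathcal F]+\sum E[|\xi'|^3\mid\mathcal F']+\|\Sigma_l-\Sigma_l'\|_{\mathrm{Frob}}\Big),$$
where the sums run over the rows of group $l$.

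Each sum has mean at most $C\epsilon D^{3/2}T$. By independence of the rows, the last term has mean at most $C(\sum E|\xi|^4)^{1/2}\le C\epsilon D\sqrt T$. So the factor multiplying $\|q\|_*$ has mean at most $C\eta$. Write
$$b_1b_2-b_1'b_2'=b_2(b_1-b_1')+b_1'(b_2-b_2').$$
Independence of the two groups, (15) and (17) give $E\|b_1b_2-b_1'b_2'\|_*\le C\eta$. Fix a realization of $b_1'b_2'$ for which this bound still holds.

It remains to estimate $m$. The rows contribute to each block of $m$ exactly $1/M$ of their total of $v$. So $m$ is determined by $\sum_{h_i\notin R}v(h_i)$ and the values of $v$ on the leftover entries. In this expression for $m$, replace each leftover value by $E_{\mu'}v$. By (14), the expected $\ell^1$ change is at most $CM(t+1)d\sqrt{T/n}$, which is at most $\eta$ because $n$ is large. Allowing for rounding, $Z$ and the placement determine a point $\tilde m\in\mathcal V$ with $E\|m-\tilde m\|_1\le C\eta$. By (15)–(17),
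$$E\|(e^{ia\cdot m}-e^{ia\cdot\tilde m})b_1b_2\|_*\le E\big[2(1+r_1)\min(2,\|m-\tilde m\|_1)\big]\le C\eta .$$

The measure with coefficients $e^{ia\cdot\tilde m}b_1'b_2'$ on $\Gamma^{M-1}$ and zero elsewhere is therefore within $C\eta$ of $\mathrm{Law}(W\mid\mathcal F)$ in expected $\ell^1$ norm. It depends only on $Z$ and the placement. Restoring the known shifts and $W_M$, and averaging over placements, gives $\kappa_Z$. ∎
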